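\documentclass[a4paper,12pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A convex body which no renorming makes densely proximinal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a bounded closed convex body in $\ell_1(\omega_1)$ such that, for every equivalent norm, the points of some nonempty open set have no nearest point in it. Hence the Ste\v{c}kin-type renorming theorem of Topalova and Zlateva does not extend from separable spaces to all spaces of density $\aleph_1$, and $\ell_\infty$ contains a bounded closed convex set which is proximinal for no equivalent norm.

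With well-posedness in place of existence, we obtain such a body in every Banach space whose dual contains a weak$^*$ copy of $[0,\omega_1]$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In \cite{TZ} Topalova and Zlateva use a parametric variational principle to repair the metric projection onto a convex set by a small change of the norm. Their theorem is stated for separable spaces. The part of its proof which treats a single point works in every Banach space, so it is natural to ask whether separability is needed at all. We show that it is. Already at the first uncountable density there is a set which no equivalent norm repairs, even if one asks only for the existence of nearest points on a dense set.

All Banach spaces below are real, and $B_E$ is the closed unit ball of $(E,\|\cdot\|)$. A \emph{body} is a bounded closed convex set with nonempty interior. Given a nonempty closed convex set $M\subset E$, an equivalent norm $\nu$ and a point $p\in E$, we consider the problem
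\begin{equation}\label{eq:mp}
\min_{x\in M}\nu(p-x).
\end{equation}
Its value is $\dist_\nu(p,M)$ and its solutions are the \emph{$\nu$-nearest points} to $p$. The set $M$ is \emph{proximinal} for $\nu$ if \eqref{eq:mp} has a solution for all $p$, and \emph{densely proximinal} if it has one for a dense set of $p$. The problem is \emph{well-posed} if it has a solution to which all minimizing sequences converge.

Theorem~1.6 of \cite{TZ} reads as follows. If $E$ is separable, $M$ is bounded and $W\subset E$ is countable and dense, then every equivalent norm can be approximated by norms $\nu$ for which \eqref{eq:mp} is well-posed on a dense $G_\delta$ set containing $W$.

Here is our main result. Like everything else in this paper, it needs no additional set-theoretic axioms.

\begin{thm}\label{thm:main}
Let $E$ be $\ell_1(\omega_1)$ or, more generally, a Banach space with a quotient isomorphic to $\ell_1(\omega_1)$.

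Then there is a body $M\subset E$ with the following property. For every equivalent norm $\nu$ on $E$ there is a nonempty open set $U\subset E$ such that no $p\in U$ has a $\nu$-nearest point in $M$.
\end{thm}

\begin{cor}\label{cor:linfty}
Every Banach space containing an isomorphic copy of $\ell_1(\omega_1)$, in particular $\ell_\infty$ and $L_\infty[0,1]$, contains a nonempty bounded closed convex set which is proximinal for no equivalent norm.
\end{cor}

Theorem~\ref{thm:main} marks two further limits of the method of \cite{TZ}. First, by \cite[Proposition~1.5]{TZ} the bounded seminorms form a perturbation space for \eqref{eq:mp} in any Banach space. So the abstract principle \cite[Theorem~1.2]{TZ} fails for a parameter space of density $\aleph_1$, even when the unperturbed functions vanish identically. Second, \cite[Theorem~2.1]{TZ} and the Baire theorem show that in \emph{any} Banach space, for bounded $M$, some equivalent norm makes \eqref{eq:mp} well-posed at all points of a prescribed countable set. In this statement ``countable'' cannot be replaced by ``of cardinality $\aleph_1$'': prescribe the finitely supported rational vectors of $\ell_1(\omega_1)$.

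One cannot require in Theorem~\ref{thm:main} that $U$ be dense in $E\setminus M$.

\begin{ex}\label{ex:facet}
Let $M$ be any body, and let $f\in E^*$ with $\|f\|=1$ attain its maximum over $M$ at $x$. Put $\nu(u):=\max\{\|u\|,2|f(u)|\}$. The set of all $p$ with $2f(p-x)>\|p-x\|$ is nonempty, open and disjoint from $M$. For such $p$ and all $y\in M$ we have $\nu(p-y)\ge 2f(p-y)\ge 2f(p-x)=\nu(p-x)$, so $x$ is a $\nu$-nearest point to $p$.
\end{ex}

Nor can $M$ be symmetric, because a symmetric body is proximinal for the norm of which it is the unit ball. Well-posedness, on the other hand, can fail for symmetric bodies, and in a larger class of spaces. Intervals of ordinals carry the order topology.

\begin{thm}\label{thm:ill}
Let $E$ be a Banach space such that $(E^*,w^*)$ contains a homeomorphic copy of $[0,\omega_1]$.

Then there is a body $M=-M\subset E$ with the following property. For every equivalent norm $\nu$ there is a nonempty open set $U\subset E$ such that \eqref{eq:mp} is well-posed for no $p\in U$. If $\nu$ is locally uniformly convex, then no $p\in U$ has a $\nu$-nearest point in $M$.
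\end{thm}

Some hypothesis beyond nonseparability is necessary here. A reflexive space has an equivalent locally uniformly convex norm, see \cite[Chapter~VII]{DGZ}, and for such a norm \eqref{eq:mp} is always well-posed. In several classical families, however, separability is exactly the dividing line.

\begin{cor}\label{cor:iff}
Let $E$ be $\ell_1(\Gamma)$, a Lipschitz-free space, $C[0,\theta]$ for an ordinal $\theta$, or $C([0,1]^\Gamma)$. Then $E$ is separable if and only if for every body $M\subset E$ some equivalent norm makes \eqref{eq:mp} well-posed on a dense set.
\end{cor}

Finally, sets which are proximinal for no equivalent norm also occur in spaces that do not contain $\ell_1$. Let
$$
Z:=\{y\in C[0,\omega_1]:\ y(\omega_1)=0\}.
$$
This is an Asplund space, since $[0,\omega_1]$ is scattered.

\begin{thm}\label{thm:asplund}
The space $Z\oplus Z$ contains a body which is proximinal for no equivalent norm.
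\end{thm}

Convex sets with few nearest points for \emph{one} norm are well known; see the survey \cite{Cobzas}. Edelstein and Thompson \cite{ET} found a symmetric body in $c_0$ in which no exterior point has a nearest point. Kaufman \cite{Kaufman} described the sets that can arise, after renorming a separable space, as the set of points with a nearest point in a given nonreflexive subspace. Read \cite{Read} constructed a space with no proximinal subspace of codimension two. Each of these sets becomes proximinal under another norm. For symmetric bodies this was noted above, and for a closed subspace $L$ the norm $\max\{\|u\|/2,\dist(u,L)\}$ will do. We are not aware of an earlier closed convex set which fails to be proximinal for all equivalent norms.

In the positive direction, the closest predecessor of \cite{TZ} is, according to that paper, Georgiev's theorem \cite[Theorem~4.11]{Georgiev} on generic well-posedness for closed sets after a small renorming. By Theorem~\ref{thm:main}, no statement of this kind holds in all Banach spaces, even for bodies.

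Our starting point is that every norm stabilizes along $\omega_1$. This idea is borrowed from nonseparable renorming theory. It underlies Talagrand's theorem \cite{Talagrand} that $C[0,\omega_1]$ has no equivalent norm with strictly convex dual, and Haydon's work on trees \cite{Haydon}. Stabilization alone yields Theorem~\ref{thm:ill}. To rule out existence for \emph{all} norms we add two devices. The first is a pair of skewed constraints, which forces almost nearest points to carry mass on remote coordinates. The second is a convex penalty for this mass, which tends to zero when the mass is spread out but never vanishes.

We do not know whether the open set of Theorem~\ref{thm:main} can be obtained in $\ell_\infty$ or in an Asplund space.

Section~\ref{sec:stab} contains the stabilization argument, and Section~\ref{sec:body} the construction. Theorem~\ref{thm:main} and Corollary~\ref{cor:linfty} are deduced in Section~\ref{sec:main}. The remaining results are proved in Section~\ref{sec:ord}.

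\section{Stabilization method}\label{sec:stab}

We work with the following isometric copy of $\ell_1(\omega_1)$:
$$
Y:=\R\oplus\ell_1(\omega_1)\oplus\ell_1(\omega_1),\qquad \|(x_0,x_1,x_2)\|:=|x_0|+\|x_1\|_1+\|x_2\|_1.
$$
For $\xi<\omega_1$, $y\in\ell_1(\omega_1)$ and $x\in Y$ put
$$
S_\xi(y):=\sum_{\gamma\ge\xi}y(\gamma),\qquad
P_\xi x:=\big(x_0,\,x_1\mathbf 1_{[0,\xi)},\,x_2\mathbf 1_{[0,\xi)}\big).
$$
Both are continuous in $\xi\in[0,\omega_1)$. Since $y$ has countable support, $S_\xi(y)=0$ for all large $\xi$.

The aim of this section is to show that, beyond a suitable ordinal, the tail of any vector can be spread thinly at almost no cost in norm.

\begin{prop}\label{pro:spread}
Let $\nu$ be an equivalent norm on $Y$. Then there is $\alpha<\omega_1$ such that for every $u\in Y$ and $\eps>0$ there is $w\in Y$ satisfying
\begin{itemize}
\item[\emph{(i)}] $P_\alpha w=P_\alpha u$, and $S_\alpha(w_i)=S_\alpha(u_i)$ for $i=1,2$;
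\item[\emph{(ii)}] $|w_i(\gamma)|\le\eps$ for all $\gamma\ge\alpha$ and $i=1,2$;
\item[\emph{(iii)}] $\nu(w)\le\nu(u)+\eps$.
\end{itemize}
\end{prop}

The proof rests on a standard closing-off argument, which we state in a form that will serve again in Section~\ref{sec:ord}. We write $\xi\wedge\alpha$ for $\min\{\xi,\alpha\}$.

\begin{lem}\label{lem:stab}
Let $X$ be a Banach space and let $\Phi$ be a set of continuous maps from $[0,\omega_1)$ to $X$. Assume that $\{\varphi(\xi):\varphi\in\Phi\}$ is separable for each $\xi<\omega_1$.

Then there is an unbounded set $\Lambda\subset[0,\omega_1)$ such that for all $\alpha\in\Lambda$, $\varphi\in\Phi$, $\beta<\omega_1$ and $\eps>0$ there is $\varphi'\in\Phi$ with
\begin{equation}\label{eq:stab}
\|\varphi'(\zeta)-\varphi(\zeta\wedge\alpha)\|<\eps,\quad\forall\zeta\le\beta.
\end{equation}
\end{lem}

\begin{proof}
Fix $\xi<\omega_1$. The values which the members of $\Phi$ take on the compact metrizable space $[0,\xi]$ lie in a separable closed subspace $X_\xi$ of $X$. So $C([0,\xi],X_\xi)$ has a countable dense subset $D_\xi$. For $g\in D_\xi$ and $n\in\N$ let $A(g,n)$ be the set of those $\beta<\omega_1$ for which some $\varphi'\in\Phi$ satisfies
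$$
\|\varphi'(\zeta)-g(\zeta\wedge\xi)\|<1/n,\quad\forall\zeta\le\beta.
$$
This set is an initial segment of $[0,\omega_1)$. Choose a countable ordinal $h(\xi)>\xi$ which is an upper bound for all those $A(g,n)$, $g\in D_\xi$, $n\in\N$, that are not the whole of $[0,\omega_1)$. Let
$$
\Lambda:=\{\alpha\in(0,\omega_1):\ h(\xi)<\alpha\text{ for all }\xi<\alpha\}.
$$
The elements of $\Lambda$ are limit ordinals. Starting from any $\alpha_0<\omega_1$, choose countable ordinals $\alpha_{j+1}>\sup\{h(\xi):\xi\le\alpha_j\}$. Then $\sup_j\alpha_j\in\Lambda$, so $\Lambda$ is unbounded.

Now let $\alpha,\varphi,\beta,\eps$ be as in the statement, and let $n>2/\eps$. By continuity at $\alpha$, there is $\xi<\alpha$ such that $\|\varphi(\zeta)-\varphi(\xi)\|<1/(2n)$ for $\zeta\in[\xi,\alpha]$. Take $g\in D_\xi$ within $1/(2n)$ of the restriction of $\varphi$ to $[0,\xi]$. Then $\varphi$ witnesses that $\alpha\in A(g,n)$. Since $\alpha>h(\xi)$, it follows that $A(g,n)=[0,\omega_1)$.

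Let $\varphi'$ witness that $\beta\in A(g,n)$. For $\zeta\le\beta$, both $\varphi'(\zeta)$ and $\varphi(\zeta\wedge\alpha)$ are within $1/n$ of $g(\zeta\wedge\xi)$. This gives \eqref{eq:stab}.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of Proposition~\ref{pro:spread}}}]
After multiplying $\nu$ by a constant, we have $\|\cdot\|\le\nu\le c\|\cdot\|$. Apply Lemma~\ref{lem:stab} to the maps
$$
\xi\mapsto\big(P_\xi u,\,S_\xi(u_1),\,S_\xi(u_2),\,\nu(u)\big),\qquad u\in Y,
$$
with values in $Y\times\R^3$ under the maximum norm. Fix any $\alpha\in\Lambda$, and let $u$ and $\eps$ be given.

We claim that for each countable $\beta\ge\alpha$ there is $z\in Y$ with
\begin{equation}\label{eq:z}
P_\beta z=0,\qquad S_\beta(z_i)=S_\alpha(u_i)\ \ (i=1,2),\qquad \nu(P_\alpha u+z)\le\nu(u)+\eps.
\end{equation}
Let $\delta:=\eps/(3c+1)$. By \eqref{eq:stab} at $\zeta=\beta$, there is $u'\in Y$ such that
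$$
\|P_\beta u'-P_\alpha u\|<\delta,\qquad |S_\beta(u'_i)-S_\alpha(u_i)|<\delta,\qquad \nu(u')<\nu(u)+\delta.
$$
Obtain $z$ from $u'-P_\beta u'$ by changing the coordinate $\beta$ of each of the two $\ell_1$ components by less than $\delta$, so that $S_\beta(z_i)=S_\alpha(u_i)$. Then $\|P_\alpha u+z-u'\|<3\delta$, and \eqref{eq:z} follows.

Each such $z$ has countable support and satisfies $\|z\|\le\|P_\alpha u+z\|\le\nu(u)+\eps$. Fix $n\ge(\nu(u)+\eps)/\eps$. Applying the claim $n$ times, each time with $\beta$ beyond the previous supports, we get disjointly supported vectors $z^1,\dots,z^n$. The vector
$$
w:=P_\alpha u+\frac1n\sum_{j=1}^n z^j
$$
satisfies (i) by \eqref{eq:z}, (ii) by disjointness, and (iii) by the convexity of $\nu$.
\end{proof}

\section{Unattained distances}\label{sec:body}

For $y\in\ell_1(\omega_1)$ and $t\in\R$ define
$$
\sigma(y):=\sup_{\xi<\omega_1}S_\xi(y),\qquad
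\psi(y,t):=\sup_{F}\frac{1}{2|F|}\Big(\sum_{\gamma\in F}|y(\gamma)|-t\Big)^+,
$$
where $F$ runs over the nonempty finite subsets of $[0,\omega_1)$. Both functions are nonnegative and sublinear, and $\sigma(y)\le\|y\|_1$. The function $\psi$ is the penalty mentioned in the Introduction. Its size is controlled by the supremum norm, while its vanishing is decided by the $\ell_1$ norm:
\begin{equation}\label{eq:psi}
\psi(y,t)\le\frac{\|y\|_\infty+|t|}{2},\qquad\qquad \psi(y,t)=0\iff\|y\|_1\le t.
\end{equation}
For $x\in Y$ let
\begin{align*}
h_1(x)&:=\sigma(x_1-3x_2)+\psi(x_2,x_0),\\
h_2(x)&:=\sigma(x_2-3x_1)+\psi(x_1,x_0).
\end{align*}
These functions are sublinear and bounded above by $4\|\cdot\|$, hence $4$-Lipschitz. So
$$
N:=\{x\in Y:\ h_1(x)\le1,\ h_2(x)\le1\}
$$
is a closed convex neighbourhood of $0$.

\begin{prop}\label{pro:N}
For every equivalent norm $\nu$ on $Y$ there is $a\in N$ with $\|a\|=1$ such that each neighbourhood of $a$ contains a nonempty open set of points which have no $\nu$-nearest point in $N$.
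\end{prop}

To obtain an open set we must control the $\ell_1$ mass of almost nearest points as $p$ varies. The next observation suffices for this.

\begin{lem}\label{lem:lsc}
Let $\nu$ be an equivalent norm on $Y$, let $K\subset Y$ be nonempty, and let $\mu:Y\to\R$ be bounded on bounded sets. Put
$$
\Omega(p,\delta):=\{x\in K:\ \nu(p-x)\le\dist_\nu(p,K)+\delta\}.
$$
Then the function
$$
m(p):=\sup_{\delta>0}\ \inf_{\Omega(p,\delta)}\mu=\lim_{\delta\searrow0}\ \inf_{\Omega(p,\delta)}\mu
$$
is finite and lower semicontinuous on $Y$.
\end{lem}

\begin{proof}
The sets $\Omega(p,\delta)$ are nonempty and bounded, and they shrink as $\delta\searrow0$. So $m$ is finite. If $\nu(p-q)\le\delta$, then $\Omega(q,\delta)\subset\Omega(p,3\delta)$, and therefore $m(q)\ge\inf_{\Omega(p,3\delta)}\mu$. The right-hand side tends to $m(p)$ as $\delta\searrow0$.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of Proposition~\ref{pro:N}}}]
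We may assume that $\|\cdot\|\le\nu$. Let $\alpha$ be given by Proposition~\ref{pro:spread}, and consider the functionals
$$
f_1(x):=S_\alpha(x_1-3x_2),\qquad f_2(x):=S_\alpha(x_2-3x_1).
$$
Denote the dual norm of $\nu$ by $\nu^*$. The indices $1$ and $2$ have played symmetric roles so far, so we may assume that
$$
k:=\nu^*(f_1)\ge\nu^*(f_2).
$$
Note that $0<k\le3$. Let $a:=(0,e_\alpha,0)$, where $e_\alpha$ is the unit vector. Then $h_1(a)=1$ and $h_2(a)=1/2$, so $a\in N$.

We compare $N$ with the larger set
$$
K:=\{x\in Y:\ S_\xi(x_1-3x_2)\le1\text{ for all }\xi\le\alpha\}.
$$
Write $d(p):=\dist_\nu(p,K)$. The set $K$ is invariant under translation by vectors $z$ with $z_1=3z_2$, so $d(p)$ depends only on $p_1-3p_2$. Let $\Omega$ and $m$ be as in Lemma~\ref{lem:lsc} for this $K$ and for
$$
\mu(x):=\|x_2\|_1-x_0.
$$
From $|\mu(x)|\le\|x-a\|$ and the invariance of $K$ we get
\begin{equation}\label{eq:m}
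|m(p)|\le\|p-a\|+d(p),\qquad m\big(p+(t,0,0)\big)=m(p)-t.
\end{equation}

\emph{Step 1: the open set.} Fix any $\eta\in(0,1/100)$ and put $b:=k\eta/16$. Let $U_0$ be the open set of all $p$ such that $\|p-a\|<3\eta$ and
\begin{equation}\label{eq:U0}
d(p)<\eta,\qquad f_1(p)>1+k\eta/2,\qquad \|p_2\|_1<b/4.
\end{equation}
To see that $U_0\ne\varnothing$, take $v$ with $\nu(v)<\eta$ and $f_1(v)>k\eta/2$, and let $p:=a+(0,v_1-3v_2,0)$. Then $\|p-a\|\le3\|v\|<3\eta$, $d(p)=d(a+v)\le\nu(v)$, $f_1(p)=1+f_1(v)$ and $p_2=0$. So $p\in U_0$.

Let $t:=\sup_{U_0}m-b/4$. By \eqref{eq:m} we have $|t|\le4\eta+b/4\le5\eta$. The set
$$
U:=\{p+(t,0,0):\ p\in U_0,\ m(p)>t\}
$$
is nonempty, and it is open by Lemma~\ref{lem:lsc}. Every $p\in U$ still satisfies \eqref{eq:U0}, and in addition
\begin{equation}\label{eq:U}
\|p-a\|<8\eta,\qquad 0<m(p)\le b/4.
\end{equation}
Since $\eta$ is arbitrarily small, it remains to show that no point of $U$ has a $\nu$-nearest point in $N$. Fix $p\in U$.

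\emph{Step 2: almost nearest points in $K$ use the tail of the second component.} We claim that
\begin{equation}\label{eq:tail}
x\in K,\quad \nu(p-x)<\eta\quad\Longrightarrow\quad |S_\alpha(p_2-x_2)|>b.
\end{equation}
Let $u:=p-x$. Since $f_1(x)\le1$, we have $f_1(u)>k\eta/2$. Also $|f_2(u)|\le\nu^*(f_2)\nu(u)\le k\eta$. Hence
$$
-8S_\alpha(u_2)=3f_1(u)+f_2(u)>k\eta/2=8b.
$$

\emph{Step 3: $\dist_\nu(p,N)=d(p)$.} The inequality $\ge$ holds because $N\subset K$. For the converse, let $\eps>0$ satisfy $d(p)+2\eps<\eta$. Since $m(p)\le b/4$, there is $x\in\Omega(p,\eps)$ with
\begin{equation}\label{eq:mass}
\|x_2\|_1<x_0+b/2.
\end{equation}
Apply Proposition~\ref{pro:spread} to $u:=p-x$ and $\eps$, and put $y:=p-w$. By (iii) and \eqref{eq:U},
$$
\nu(p-y)\le d(p)+2\eps<\eta,\qquad \|y-a\|<9\eta.
$$
In particular, $h_2(y)\le 1/2+36\eta<1$.

Next we estimate $h_1(y)$. For $\xi\le\alpha$, property (i) gives
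$$
S_\xi(y_1-3y_2)=S_\xi(x_1-3x_2)\le1.
$$
For $\xi>\alpha$ we have $S_\xi(a_1-3a_2)=0$, so $S_\xi(y_1-3y_2)\le3\|y-a\|<1$. Thus $\sigma(y_1-3y_2)\le1$.

For $z\in\ell_1(\omega_1)$ write $z':=z\mathbf 1_{[0,\alpha)}$ and $z'':=z-z'$. By (i),
$$
y_0=x_0,\qquad y_2=(x_2'+p_2'')-w_2''.
$$
By \eqref{eq:tail} and \eqref{eq:U0}, $\|x_2''\|_1>b-\|p_2\|_1>3b/4$. Together with \eqref{eq:mass} this gives
$$
\|x_2'+p_2''\|_1=\|x_2\|_1-\|x_2''\|_1+\|p_2''\|_1<x_0+\frac b2-\frac{3b}4+\frac b4=x_0.
$$
Therefore, by sublinearity, \eqref{eq:psi} and (ii),
$$
\psi(y_2,y_0)\le\psi(x_2'+p_2'',x_0)+\psi(-w_2'',0)\le0+\eps/2.
$$
So $h_1(y)\le1+\eps$, and $y/(1+\eps)\in N$. Consequently,
$$
\dist_\nu(p,N)\le\nu(p-y)+\eps\nu(y)\le d(p)+2\eps+\eps(\nu(p)+\eta).
$$
Letting $\eps\searrow0$ completes the step.

\emph{Step 4: the distance is not attained.} Suppose that $x\in N$ and $\nu(p-x)=d(p)$. Then $x\in\Omega(p,\delta)$ for all $\delta>0$, so $\mu(x)\ge m(p)>0$. By \eqref{eq:psi} this means that $\psi(x_2,x_0)>0$. Since $h_1(x)\le1$, we get $\sigma(x_1-3x_2)<1$, so $x$ is an interior point of $K$.

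But $p\notin K$, because $f_1(p)>1$. Moving $x$ slightly towards $p$ therefore gives a point of $K$ whose distance to $p$ is less than $d(p)$. This is a contradiction.
\end{proof}

\section{Proof of the main result}\label{sec:main}

What is left is to lift $N$ through a quotient map and to make it bounded.

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:main}}}]
Let $T:E\to Y$ be a bounded linear surjection. By the open mapping theorem, we may multiply $T$ by a constant so that $B_Y\subset T(B_E)$. The set
$$
M:=2B_E\cap T^{-1}(N)
$$
is a body.

Let $\nu$ be an equivalent norm on $E$. Then $\hat\nu(y):=\inf\{\nu(x):Tx=y\}$ is an equivalent norm on $Y$, and
\begin{equation}\label{eq:quot}
\dist_\nu\big(p,T^{-1}(N)\big)=\dist_{\hat\nu}(Tp,N),\quad\forall p\in E.
\end{equation}
Let $a$ be given by Proposition~\ref{pro:N} for $\hat\nu$, and take $\tilde a\in B_E$ with $T\tilde a=a$. Then $\tilde a\in M$. Choose $r>0$ so that $\nu(x-\tilde a)<2r$ implies $\|x\|<2$, and let $O:=\{p\in E:\nu(p-\tilde a)<r\}$.

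The set $T(O)$ is a neighbourhood of $a$. So it contains a nonempty open set $V$ of points with no $\hat\nu$-nearest point in $N$. The set $U:=O\cap T^{-1}(V)$ is nonempty and open.

Suppose that some $p\in U$ has a $\nu$-nearest point $x$ in $M$. Then $\nu(p-x)\le\nu(p-\tilde a)<r$, whence $\|x\|<2$. Thus $x$ is a local minimizer of the convex function $\nu(p-\cdot)$ on the convex set $T^{-1}(N)$, and hence a global one. By \eqref{eq:quot},
$$
\hat\nu(Tp-Tx)\le\nu(p-x)=\dist_{\hat\nu}(Tp,N).
$$
So $Tx$ is a $\hat\nu$-nearest point in $N$ to $Tp\in V$, a contradiction.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of Corollary~\ref{cor:linfty}}}]
Take the body of Theorem~\ref{thm:main} in a subspace isomorphic to $\ell_1(\omega_1)$. An equivalent norm on the whole space restricts to an equivalent norm on this subspace. So some point of the subspace has no nearest point in the body.

The Dirac measures show that $C[0,1]^*$ contains $\ell_1(\omega_1)$. Being the dual of a separable space, $C[0,1]^*$ embeds into $\ell_\infty$, which in turn embeds into $L_\infty[0,1]$.
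\end{proof}

\section{On the ordinal interval $[0,\omega_1]$}\label{sec:ord}

We will use two elementary facts. Every $y\in Z$ vanishes from some countable ordinal on. A nondecreasing real function on an unbounded subset of $[0,\omega_1)$ is eventually constant.

\begin{lem}\label{lem:R}
If $(E^*,w^*)$ contains a homeomorphic copy of $[0,\omega_1]$, then there is a bounded linear operator $R:E\to Z$ such that $\mathbf 1_{[0,\beta]}\in\overline{R(B_E)}$ for every $\beta<\omega_1$.
\end{lem}

\begin{proof}
Let $\xi\mapsto f_\xi$ be the embedding, translated so that $f_{\omega_1}=0$. Then $f_\xi\ne0$ for $\xi<\omega_1$. For each $x\in E$ the function $\xi\mapsto f_\xi(x)$ belongs to $Z$, and the family $(f_\xi)$ is bounded by the uniform boundedness principle.

Apply Lemma~\ref{lem:stab} to these functions with $x\in B_E$. Fix $\alpha\in\Lambda$ and $x\in B_E$ with $f_\alpha(x)>0$. After multiplying all $f_\xi$ by one constant, $f_\alpha(x)=1$. By \eqref{eq:stab}, for every countable $\beta\ge\alpha$ and $n\in\N$ there is $a_{\beta,n}\in B_E$ such that
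$$
|f_\xi(a_{\beta,n})-1|<1/n,\quad\forall\xi\in[\alpha,\beta].
$$
Let $D$ be the set of all $\xi\in(\alpha,\omega_1)$ such that $f_\zeta(a_{\beta,n})=0$ whenever $\alpha\le\beta<\xi\le\zeta$ and $n\in\N$. This set is closed in $[0,\omega_1)$, and it is unbounded by the same closing-off argument as for $\Lambda$. For $\beta,\xi\in D$, the number $f_\xi(a_{\beta,n})$ is within $1/n$ of $1$ if $\xi\le\beta$, and equals $0$ if $\xi>\beta$.

The increasing enumeration $\tau:[0,\omega_1]\to D\cup\{\omega_1\}$ is continuous. So the operator $Rx(\xi):=f_{\tau(\xi)}(x)$ is as required.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:ill}}}]
With $R$ from Lemma~\ref{lem:R}, let
$$
M:=\{x\in E:\ \|x\|\le2,\ \|Rx\|_\infty\le1\}.
$$
This is a symmetric body. Let $\nu$ be an equivalent norm, scaled so that $\|u\|\le\nu(u)$ and $\|Ru\|_\infty\le\nu(u)$ for all $u$. Apply Lemma~\ref{lem:stab} to the maps $\xi\mapsto(Ru(\xi),\nu(u))$, $u\in E$, and fix $\alpha\in\Lambda$. Let $U$ be the open set of all $p$ such that
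$$
Rp(\alpha)>1,\quad \|Rp-\mathbf 1_{[0,\alpha]}\|_\infty<\tfrac14,\quad \|p\|<\tfrac54,\quad \dist_\nu(p,M)<\tfrac14.
$$
If $a\in B_E$ and $\|Ra-\mathbf 1_{[0,\alpha]}\|_\infty<\delta$, then $a/(1+\delta)\in M$, and $a/(1-\delta)\in U$ provided $\delta$ is small. So $U\ne\varnothing$.

Let $p\in U$. If $p$ has no nearest point, then \eqref{eq:mp} is not well-posed. Suppose that $x$ is a nearest point, and put $u:=p-x$. Then $Ru(\alpha)\ge Rp(\alpha)-1>0$. Choose a countable $\beta>\alpha$ with $Ru(\beta)=0$.

For $0<\eps<1/4-\nu(u)$, Lemma~\ref{lem:stab} gives $u_\eps\in E$ such that
$$
\nu(u_\eps)<\nu(u)+\eps<\tfrac14,\qquad |Ru_\eps(\xi)-Ru(\xi\wedge\alpha)|<\eps,\quad\forall\xi\le\beta.
$$
Then $|R(p-u_\eps)|$ is at most $1+\eps$ on $[0,\alpha]$ and at most $1/2$ beyond $\alpha$. Also $\|p-u_\eps\|<2$. Hence $x_\eps:=(p-u_\eps)/(1+\eps)$ belongs to $M$. As $\eps\searrow0$,
$$
\nu(p-x_\eps)\to\dist_\nu(p,M),\qquad R(x-x_\eps)(\beta)\to Ru(\alpha)>0.
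$$
So some minimizing sequence does not converge to $x$, and \eqref{eq:mp} is not well-posed.

Finally, $(x+x_\eps)/2\in M$ implies $\nu\big((p-x)+(p-x_\eps)\big)\to2\nu(p-x)$. For a locally uniformly convex $\nu$ this would force $x_\eps\to x$. So in that case the nearest point $x$ cannot exist.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of Corollary~\ref{cor:iff}}}]
For separable $E$ apply \cite[Theorem~1.6]{TZ}.

A nonseparable $\ell_1(\Gamma)$ contains a complemented copy of $\ell_1(\omega_1)$. So does a nonseparable Lipschitz-free space: by H\'ajek and Novotn\'y \cite[Proposition~3]{HN}, the free space over a metric space of infinite density $\kappa$ contains a complemented copy of $\ell_1(\kappa)$. In these two cases Theorem~\ref{thm:main} applies.

If $C[0,\theta]$ or $C([0,1]^\Gamma)$ is nonseparable, then the underlying compact space contains $[0,\omega_1]$; for the cube use $\xi\mapsto\mathbf 1_{[0,\xi)}\in[0,1]^{\omega_1}$. The Dirac measures embed this compact space into $(E^*,w^*)$, and Theorem~\ref{thm:ill} applies.
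\end{proof}

In the last proof we keep the skewed constraints of Section~\ref{sec:body} and replace $\psi$ by a strictly convex penalty.

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:asplund}}}]
The operator $y\mapsto(y(\xi+1)-y(\xi))_{\xi<\omega_1}$ is a bounded injection of $Z$ into $c_0(\omega_1)$. Day's norm on $c_0(\omega_1)$ is strictly convex, see \cite[Section~II.7]{DGZ}. So there is a strictly convex norm $|\cdot|$ on $Z$ with $|y|\le\|y\|_\infty/2$.

Give $E:=Z\oplus Z$ the norm $\|x\|:=\|x_1\|_\infty+\|x_2\|_\infty$, and put
$$
f^1_\xi(x):=x_1(\xi)-3x_2(\xi),\qquad f^2_\xi(x):=x_2(\xi)-3x_1(\xi).
$$
Let $M$ be the body consisting of all $x\in2B_E$ such that
$$
f^1_\xi(x)+|x_2|^2\le1\quad\text{and}\quad f^2_\xi(x)+|x_1|^2\le1,\quad\forall\xi<\omega_1.
$$
Suppose that $M$ is proximinal for a norm $\nu$ with $\|\cdot\|\le\nu\le c\|\cdot\|$.

Apply Lemma~\ref{lem:stab} to the maps $\xi\mapsto(u_1(\xi),u_2(\xi),\nu(u))$, $u\in E$. By \eqref{eq:stab}, the two functions $\beta\mapsto\nu^*(f^i_\beta)$ are nondecreasing on $\Lambda$. After discarding an initial part of $\Lambda$, they are constant. By symmetry we may assume that
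$$
k:=\nu^*(f^1_\beta)\ge\nu^*(f^2_\beta),\quad\forall\beta\in\Lambda.
$$
Let $\alpha:=\min\Lambda$ and $\eta:=1/(100c)$. Take $v\in E$ with $\nu(v)<\eta$ and $f^1_\alpha(v)>k\eta/2$, and let $q(\xi):=f^1_{\xi\wedge\alpha}(v)$. The function $q$ is continuous, with values in $(-3\eta,3\eta)$. For $\beta\in\Lambda$ define
\begin{gather*}
p^\beta:=\big((1+q)\mathbf 1_{[0,\beta]},\,0\big),\\
F_\beta:=\{u\in E:\ f^1_\xi(u)\ge q(\xi)+|u_2|^2\text{ for all }\xi\le\beta\},\qquad d_\beta:=\inf_{F_\beta}\nu.
\end{gather*}

By \eqref{eq:stab} there is $v'$ with $\nu(v')<\eta$ and $f^1_\xi(v')>q(\xi)-\eta^2$ for all $\xi\le\beta$. Then $v'+(2\eta^2\mathbf 1_{[0,\beta]},0)\in F_\beta$, so
$$
d_\beta<\eta+2c\eta^2<5\eta/4.
$$
The sets $F_\beta$ decrease as $\beta$ grows. Hence $d_\beta$ is nondecreasing, and so it is eventually equal to a constant $d$.

The condition $u\in F_\beta$ says exactly that $x:=p^\beta-u$ satisfies the first inequality defining $M$ for all $\xi\le\beta$. If $\nu(u)<5\eta/4$, the remaining conditions for $x\in M$ hold automatically. Indeed, $\|x\|\le1+5\eta$. For $\xi>\beta$ we have $f^1_\xi(x)+|x_2|^2\le4\eta+\eta^2<1$. Since $p^\beta_1\ge0$, for all $\xi$ we have $f^2_\xi(x)+|x_1|^2\le4\eta+(1+5\eta)^2/4<1$.

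It follows that $\dist_\nu(p^\beta,M)=d_\beta$. By proximinality, for each $\beta\in\Lambda$ there is $u^\beta\in F_\beta$ with $\nu(u^\beta)=d_\beta$.

Fix $\beta\in\Lambda$ with $d_\beta=d$, and then $\gamma\in\Lambda$ with $\gamma>\beta$ and $u^\beta_2(\gamma)=0$. We have $f^1_\gamma(u^\gamma)\ge q(\gamma)>k\eta/2$ and $f^2_\gamma(u^\gamma)\ge-5k\eta/4$. Therefore
$$
-8u^\gamma_2(\gamma)=3f^1_\gamma(u^\gamma)+f^2_\gamma(u^\gamma)>0,
$$
and so $u^\beta_2\ne u^\gamma_2$.

Both $u^\beta$ and $u^\gamma$ lie in $F_\beta$ and have norm $d$. Their midpoint $u$ has $\nu(u)\le d$, and it satisfies each inequality defining $F_\beta$ with a margin of at least
$$
\tfrac12|u^\beta_2|^2+\tfrac12|u^\gamma_2|^2-|u_2|^2.
$$
This margin is positive by strict convexity. Thus $tu\in F_\beta$ for some $t\in(0,1)$. Since $q(\alpha)>0$, we have $0\notin F_\beta$, so $u\ne0$. Hence $\nu(tu)<d=d_\beta$, a contradiction.
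\end{proof}

\begin{thebibliography}{99}

\bibitem{Cobzas}
S. Cobza\c{s}, Geometric properties of Banach spaces and the existence of nearest and farthest points, Abstr. Appl. Anal. 2005 (2005), 3, 259--285.

\bibitem{DGZ}
R. Deville, G. Godefroy, and V. Zizler, Smoothness and renormings in Banach spaces, Longman Scientific \& Technical, Harlow (1993).

\bibitem{ET}
M. Edelstein and A. C. Thompson, Some results on nearest points and support properties of convex sets in $c_0$, Pacific J. Math. 40 (1972), 3, 553--560.

\bibitem{Georgiev}
P. Georgiev, The strong Ekeland variational principle, the strong drop theorem and applications, J. Math. Anal. Appl. 131 (1988), 1--21.

\bibitem{HN}
P. H\'ajek and M. Novotn\'y, Some remarks on the structure of Lipschitz-free spaces, arXiv:1606.03926.

\bibitem{Haydon}
R. Haydon, Trees in renorming theory, Proc. London Math. Soc. 78 (1999), 541--584.

\bibitem{Kaufman}
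R. Kaufman, Descriptive theory of nearest points in Banach spaces, Illinois J. Math. 54 (2010), 3, 1157--1162.

\bibitem{Read}
C. J. Read, Banach spaces with no proximinal subspaces of codimension 2, arXiv:1307.7958.

\bibitem{Talagrand}
M. Talagrand, Renormages de quelques $C(K)$, Israel J. Math. 54 (1986), 327--334.

\bibitem{TZ}
H. Topalova and N. Zlateva, Generic continuity of the perturbed minima of certain parametric optimization problems, arXiv preprint, October 2024.

\end{thebibliography}
\end{document}
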